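# Random Initialization Replaces Privacy: Coverage Guarantees for Lazy Predictive Inference from One Noiseless Training Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy predictive inference trains one neural network on all $n$ observations and replaces the $n$ refits of the jackknife+ by ridge regressions on that network's tangent features. Gao, Raskutti and Willett (2023) proved marginal coverage near $1-2\alpha$ under private training and a stability assumption, and asked whether a guarantee is possible without privacy. We show that ordinary Gaussian initialization can replace both requirements. Each run of noiseless stochastic gradient descent has an explicit leakage $\ell$. Under conditions that involve only the run and the training sample, lazy intervals have training-conditional coverage $1-\alpha$, up to an error of order $((1+\ell)/n)^{1/4}$, for every data distribution. For tanh networks of any fixed depth, we prove that early stopping enforces these conditions over polynomially long training times, including in the overparameterized feature-learning scaling. The requirement $\ell=o(n)$ is sharp. Early stopping alone is insufficient: with too little initial randomness, coverage can tend to zero although the network does not overfit.

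## 1 Introduction

Leave-one-out residuals let each observation serve for both fitting and calibration. The jackknife+ of Barber et al. (2021) turns them into intervals with marginal coverage at least $1-2\alpha$. Coverage conditional on the training data can fail in general (Bian and Barber, 2023), but holds approximately for stable algorithms (Steinberger and Leeb, 2023; Amann et al., 2023; Liang and Barber, 2025). For neural networks there are two obstacles: $n$ training runs are too expensive, and stability of long nonconvex training is rarely known.

Gao et al. (2023) addressed the cost by training once and linearizing. Their DP-Lazy interval has coverage at least $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}$ if training is $(\epsilon,\delta)$-differentially private and a stability condition fails with probability at most $\eta$. In their experiments, the same procedure without privacy, called *lazy finetune*, performed about as well. They left its validity open and suggested early stopping as an explanation.

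The difficulty is that every leave-one-out regression uses features learned from the label it is supposed to omit. The regression can have enough capacity to interpolate, so it can exploit traces of that label that are invisible in the network's predictions.

We answer the question with three results.

1. **A guarantee without privacy or a stability assumption** (Theorem 1). We bound the training-conditional coverage error by a quantity $\ell$ read from the training trajectory. The bound allows minibatches, ReLU gates and an interpolating lazy step.
2. **An unconditional guarantee for deep networks** (Theorem 2). For tanh networks trained by gradient descent, we bound $\ell$ in advance, uniformly over distributions and input dimensions.
3. **Sharpness** (Theorem 3). The condition $\ell=o(n)$ locates the exact point of failure in two examples. One varies the training time and the other varies the initialization scale.

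**Earlier work.** The recent one-fit methods of Cho and Awan (2026) and Wu et al. (2026) also rely on private training. Cong and Liu (2026) accelerate the jackknife+ for linear-index predictors, and Bhattacharyya et al. (2026) correct approximations to full conformal prediction. We know of no earlier guarantee for lazy finetune with non-privately learned features.

Our proof builds on three existing ideas. Maclaurin et al. (2015) tracked the entropy of the initialization through gradient descent. Clerico et al. (2025) obtained PAC-Bayes bounds from this change of variables, and the smooth part of $\ell$ is their density ratio. The transfer of rare events to data-dependent choices is the max-information argument of Dwork et al. (2015). Comparing a fit with one that omits a whole block follows Liang and Barber (2025).

A PAC-Bayes bound compares training error with test error, and these may be far apart after the lazy step. We instead prove a large-deviation bound for the *leave-one-out* residuals, so that only the learning of the features has an information cost.

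## 2 Preliminaries

Norms are Euclidean or operator norms unless marked otherwise. Let $Q^+_\alpha\{v_j\}$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $v_1,\dots,v_n$, or $+\infty$ if that rank exceeds $n$. Let $Q^-_\alpha\{v_j\}=-Q^+_\alpha\{-v_j\}$.

### 2.1 Distribution-free Prediction Intervals

The training data $\mathcal D=\{(X_i,Y_i)\}_{i\le n}$ and the test point $(X,Y)$ are i.i.d. from an unknown distribution.

**Relaxed jackknife+ interval.** Given predictors $\mu_{-j}$ and residuals $R_j=|Y_j-\mu_{-j}(X_j)|$, define for $\nu\in\mathbb R$

$$
\widehat C^{\nu}_\alpha(x)=\Big[Q^-_\alpha\{\mu_{-j}(x)-R_j\}-\nu,\ \ Q^+_\alpha\{\mu_{-j}(x)+R_j\}+\nu\Big]. \tag{1}
$$

**Training-conditional calibration.** Let $\operatorname{cov}(C)$ be the probability that $Y\in C(X)$, given the training data and the trained weights. For $\nu>0$, call the intervals *$(\nu,\varepsilon)$-calibrated* if

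$$
\operatorname{cov}(\widehat C^{\nu}_\alpha)\ge 1-\alpha-\varepsilon
\quad\text{and}\quad
\operatorname{cov}(\widehat C^{-\nu}_\alpha)\le 1-\alpha+\varepsilon
\qquad\text{for all }\alpha\in(0,1).
$$

If $Y$ has a conditional density given $X$ that is bounded by $D$, this implies $|\operatorname{cov}(\widehat C^0_\alpha)-(1-\alpha)|\le\varepsilon+2D\nu$.

**Summary of guarantees and costs.**

| Method | Networks trained | Privacy noise | Stability assumed | Coverage |
|---|---|---|---|---|
| Jackknife+ | $n$ | no | no | $\ge 1-2\alpha$, marginal |
| DP-Lazy (Gao et al.) | 1 | yes | yes | $\ge 1-2\alpha-o(1)$, marginal |
| Lazy finetune (Theorem 1) | 1 | no | no | $1-\alpha\pm o(1)$, training-conditional |

## 3 Method and Algorithm

### 3.1 Lazy Estimation

Let $f(x;\theta)$ be a network with trained weights $\hat\theta\in\mathbb R^M$. Put $\phi(x)=\nabla_\theta f(x;\hat\theta)$ and $r_i=Y_i-f(X_i;\hat\theta)$. Let $\Phi$ have rows $\phi(X_i)^\top$, and let $K=\Phi\Phi^\top$. For $\lambda\ge0$, the ridge update on $S\subseteq[n]$ is

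$$
\Delta_S=\Phi_S^\top(K_{SS}+\lambda I)^{-1}r_S,
$$

with a pseudoinverse if necessary. The fitted predictor is $\mu_S(x)=F(x;\Delta_S)$, where $F$ is one of two readouts:

- The *tangent readout* is $F(x;\Delta)=f(x;\hat\theta)+\phi(x)^\top\Delta$. It evaluates the model that the ridge regression fits.
- The *network readout* is $F(x;\Delta)=f(x;\hat\theta+\Delta)$. It is the one in the algorithm of Gao et al.

We write $\mu=\mu_{[n]}$ and $\mu_{-j}=\mu_{[n]\setminus\{j\}}$.

### 3.2 Random Initialization and Leakage

We allow finitely many binary *gates*, such as the signs of ReLU pre-activations. Each gate is a measurable function of $(x,\theta)$. With the gates frozen at any values, $f$ is assumed to be $C^2$ in $\theta$. Derivatives are taken with the gates frozen, as in backpropagation. A smooth network has no gates.

Draw $\theta_0\sim\pi=\mathcal N(\theta_*,\sigma^2I)$ independently of the data. Fix step sizes $\eta_k>0$ and choose batches $B_k\subseteq[n]$ independently of the data and of $\theta_0$. Run

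$$
\theta_{k+1}=\theta_k-\eta_k\nabla\mathcal L_k(\theta_k),\qquad k=0,\dots,T-1, \tag{2}
$$

where $\mathcal L_k(\theta)=\frac1{2|B_k|}\sum_{i\in B_k}(f(X_i;\theta)-Y_i)^2$, with the gates frozen at their values under $\theta_k$. Set $\hat\theta=\theta_T$ and $H_k=\nabla^2\mathcal L_k(\theta_k)$. The *training time* is $t=\sum_k\eta_k$.

Call the run *regular* if, for every $k$, we have $\eta_k\nabla^2\mathcal L_k\prec I$ on the closed ball with center $\theta_{k+1}$ and radius $\|\theta_{k+1}-\theta_k\|$. This is a local step-size condition.

Consider the triples consisting of a step $k$, an example in $B_k$ and a gate. Let $U$ be their number, with $U=1$ if there are none. Call a triple a *flip* if step $k$ changes that gate on that example, and let $N$ be the number of flips. The *leakage* of a regular run is

$$
\ell=\frac{\|\theta_T-\theta_*\|^2-\|\theta_0-\theta_*\|^2}{2\sigma^2}-\sum_{k<T}\log\det(I-\eta_kH_k)+N\log U+1. \tag{3}
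$$

Suppose that $\pi=\mathcal N(0,I)$ and $\eta_kH_k\preceq I/2$. Since $-\log(1-u)\le u+u^2$ for $u\le1/2$,

$$
\ell\le 1+N\log U+\sum_k\eta_k\big(\operatorname{tr}H_k-\theta_k^\top\nabla\mathcal L_k(\theta_k)\big)+\sum_k\eta_k^2\big(\|H_k\|_F^2+\|\nabla\mathcal L_k(\theta_k)\|^2\big). \tag{4}
$$

Thus leakage accumulates with training time, and the number of parameters does not appear explicitly.

### 3.3 Lazy Finetune

**Algorithm 1.**

1. Train one network by (2) on all the data.
2. For each $j$, compute $\Delta_{[n]\setminus\{j\}}$ and $R_j$.
3. Return the interval (1).

No noise is added and no data are held out. When $K+\lambda I$ is invertible, its inverse gives all $n$ updates, by (8) below. The algorithm does not need to compute $\ell$.

## 4 Coverage Guarantee

Fix constants $b,\lambda_0,\nu>0$, $\chi\ge1$ and $\zeta\ge0$. Let $\operatorname{Lip}(x)$ be the Lipschitz constant of the remainder

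$$
\Delta\mapsto F(x;\Delta)-f(x;\hat\theta)-\phi(x)^\top\Delta
$$

on the ball $\|\Delta\|\le b\sqrt{n/\lambda_0}$. It is zero for the tangent readout. Let $\mathcal E$ be the event that

$$
\|r\|^2\le nb^2,\qquad K+\lambda I\succeq\lambda_0I,\qquad \max_iK_{ii}+\lambda\le\chi\lambda_0,\qquad\max_i\operatorname{Lip}(X_i)\le\zeta .
$$

Define

$$
\Gamma=\Big(1+\frac{\chi^2b}{\nu}\Big)\Big(1+\zeta\sqrt{n/\lambda_0}\Big).
$$

**Theorem 1.** *Fix $\Lambda\ge0$ and $\delta\in(0,1)$. For every network as in Section 3.2 and every data distribution, the following holds with probability at least $1-\delta$. If the run is regular, $\ell\le\Lambda$, and $\mathcal E$ occurs, then the intervals of Algorithm 1 are $(\nu,\varepsilon)$-calibrated with*

$$
\varepsilon=260\,\Gamma^{1/2}\Big(\frac{\Lambda+\log(5/\delta)}{n}\Big)^{1/4}.
$$

**Remark 1.** Every condition concerns the one realized run and the training sample. None refers to retraining on another data set. The lazy fit may overfit completely: $\lambda=0$ is allowed when $K\succeq\lambda_0I$, and the tangent predictor then interpolates. By a union bound, choosing among $J$ fixed pairs of checkpoint and penalty after seeing the data only adds $\log J$ to $\Lambda$.

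We next verify the conditions for deep networks. Let $\psi=\tanh$. For depth $L\ge2$, hidden width $m$ and output scale $\gamma\in(0,1]$, define

$$
a^0=x,\qquad h^l=W^la^{l-1},\qquad a^l=\psi(h^l)/\sqrt m,\qquad f(x;\theta)=\gamma h^L\in\mathbb R. \tag{5}
$$

All entries of $\theta=(W^1,\dots,W^L)$ are initialized independently from $\mathcal N(0,1)$. All layers are trained by full-batch gradient descent with step $\eta$ for time $t\ge1$. Write $\iota=\sqrt{\log(nm)}$, and assume $n\ge3$.

**Theorem 2.** *There are constants $c=c(L)$ and $C=C(L,\delta)$ with the following property. Take any input dimension, any distribution with $0<\|X\|\le1$ and $\mathbb EY^2\le1$, and any $\lambda,\nu>0$. Put $A=1+\sqrt{t/m}$ and suppose $\eta\le1/(CA^c)$. With probability at least $1-\delta$, Algorithm 1 with the tangent readout is $(\nu,\varepsilon)$-calibrated with*

$$
\varepsilon=CA^c\Big(1+\frac{\gamma^2}{\lambda}\Big)\Big(1+\frac1\nu\Big)^{1/2}\Big(\frac{1+\gamma\,t^{3/2}\iota}{n}\Big)^{1/4}.
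$$

*For the network readout, put $B=\sqrt{n/\lambda}$. The same statement holds with $A=1+(\sqrt t+B)/\sqrt m$ and with $\varepsilon$ multiplied by $\big(1+\gamma(\sqrt t+B)B\iota/\sqrt m\big)^{1/2}$.*

**Remark 2.** Fix $\nu$ and take $\lambda\asymp\gamma^2$, the scale of $K_{ii}$. Then $\varepsilon\to0$ in each of the following cases.

- *Tangent readout, $\gamma=1$.* It suffices that $t=O(m)$ and $t^{3/2}\iota=o(n)$. The horizon is nearly $n^{2/3}$ at every fixed depth. For example, $t=m=n^{0.6}$ is allowed, and the network then has more than $n$ parameters if $L\ge3$.
- *Tangent readout, $\gamma=m^{-1/2}$ and $t=\tau m$.* This is the feature-learning scaling of Yang and Hu (2021). For fixed $\tau$ it suffices that $m\iota=o(n)$, which permits nearly $n^2$ hidden weights. If $m\le n^{0.99}$, then $\tau$ may grow as a small power of $n$.
- *Network readout, $\gamma=1$.* It suffices that $t^{3/2}\iota=o(n)$ and $nt^{3/2}\iota^3=o(m)$.

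### 4.1 Proof Overview of Theorem 1

The first lemma says that training with small leakage rarely reaches a set that was very unlikely at initialization.

**Lemma 1.** *For fixed data and batches and every measurable $\mathcal A\subseteq\mathbb R^M$,*

$$
\mathbb P(\hat\theta\in\mathcal A,\ \text{the run is regular},\ \ell\le\Lambda)\le e^{\Lambda}\pi(\mathcal A).
$$

The second says that weights chosen without seeing the data are exponentially unlikely to give misleading leave-one-out residuals.

**Lemma 2.** *Replace $\hat\theta$ in Section 3.1 and in $\mathcal E$ by a nonrandom $\theta$. For $\Lambda'\ge1$, put $\varepsilon=260\,\Gamma^{1/2}(\Lambda'/n)^{1/4}$. The probability that $\mathcal E$ occurs and the intervals are not $(\nu,\varepsilon)$-calibrated is at most $5e^{-\Lambda'}$.*

To prove Lemma 2, we delete a small random block of the data, in the analysis only. For *every* data set in $\mathcal E$, the residuals on this block typically resemble the leave-one-out residuals. The fit without the block also predicts almost the same values at new points. Miscalibration would therefore force an honest holdout sample to misrepresent its population, which is exponentially unlikely. That exponential bound absorbs the factor $e^\Lambda$ in Lemma 1. Appendix A gives the details.

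## 5 Examples

Two solvable examples show that $\ell=o(n)$ cannot be weakened. In both, $X$ is uniform on the standard basis of $\mathbb R^{n^3}$, training is full-batch with $\eta=1/2$, and $\alpha\in(0,1)$ and $\lambda,\nu>0$ are fixed. Limits are in probability, and the conclusions hold for both readouts.

**Theorem 3.**

**(a) Training time.** *Let $f(x;\theta)=\theta^\top x$, $\pi=\mathcal N(0,I)$, $Y=0$ and $t/n\to\tau>0$. Let $\xi$ be standard normal, and define $z_\alpha$ by $\mathbb P(|\xi|\le z_\alpha)=1-\alpha$. Then*

$$
\frac{\ell}{n}\to\tau-\frac{1-e^{-2\tau}}2\le\tau^2,\qquad \operatorname{cov}(\widehat C^\nu_\alpha)\to\mathbb P\big(|\xi|\le e^{-\tau}z_\alpha+\nu\big).
$$

*The limiting coverage is below $1-\alpha$ whenever $\nu<(1-e^{-\tau})z_\alpha$. In contrast, if $t=o(n)$, this model is $(\nu,o(1))$-calibrated with probability tending to one, for all distributions with $\|X\|\le1$ and $\mathbb EY^2\le1$.*

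**(b) Initialization scale.** *Let $f(x;a,u)=a\,u^\top x$ and $\pi=\mathcal N((1,0),\sigma^2I)$, with $\sigma^2=o(n^{-1/2})$. Let $Y$ be a uniform sign independent of $X$, and let $t/\sqrt n\to1$. Suppose that*

$$
\nu<\omega:=\frac{\sinh^2 1}{\lambda+\cosh 2}.
$$

*Then $f(\cdot\,;\hat\theta)\to0$ uniformly on the support of $X$, and $\sigma^2\ell$ tends to a positive constant. Moreover:*

- *If $n\sigma^2\to\infty$, the intervals are $(\nu,o(1))$-calibrated with probability tending to one.*
- *If $n\sigma^2\to0$, then $\operatorname{cov}(\widehat C^\nu_\alpha)\to0$.*

In (b), the trained network converges to the true regression function at training and test points alike. The labels survive only at scale $n^{-1/2}$ in one tangent feature. The ridge step recovers them unless the initialization masks them.

## 6 Discussion and Limitations

Lazy predictive inference does not need to protect each observation separately. It suffices that the total leakage be sublinear, and Gaussian initialization with early stopping achieves this. The explanation suggested by Gao et al. is therefore correct once the randomness of the initialization is included, and false without it. Theorem 1 also offers a route to interpolation: linearize at an early checkpoint and let the lazy step interpolate.

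Several questions remain. For deep networks with $\gamma=1$ we reach training time about $n^{2/3}$, whereas the threshold for linear models is $n$. The network readout requires a much larger width or penalty than the tangent readout. ReLU networks are covered by Theorem 1, but we have no advance bound on the flip count $N$, which may be large for large batches. Lemma 1 does not cover momentum, adaptive optimizers or large steps. Finally, we assume i.i.d. data, and the constants are too large to give useful numerical certificates at small sample sizes. We do not claim that the exponent $1/4$ is optimal.

## Appendix A. Complete Proof of Theorem 1

Put $\Lambda'=\Lambda+\log(5/\delta)$. For a data set $\mathcal D$, let $\mathcal A_{\mathcal D}$ be the set of weights at which $\mathcal E$ holds but the intervals are not $(\nu,\varepsilon)$-calibrated. By Lemma 1, the theorem fails with probability at most $e^\Lambda\,\mathbb E\,\pi(\mathcal A_{\mathcal D})$. By Fubini's theorem and Lemma 2, this equals

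$$
e^\Lambda\int\mathbb P(\theta\in\mathcal A_{\mathcal D})\,\pi(d\theta)\le5e^{\Lambda-\Lambda'}=\delta .\qquad\square
$$

### A.1 Proof of Lemma 1

Let $\Psi$ be the map $\theta_0\mapsto\theta_T$. For a set $E$ of triples, let $\Theta_E$ consist of the starting points whose run is regular, has $\ell\le\Lambda$, and has flip set $E$.

We claim that $\Psi$ is injective on $\Theta_E$. Suppose two such runs share the iterate $\theta_{k+1}$. This iterate and $E$ determine the gates on $B_k$ before step $k$, so both runs use the same function $\mathcal L_k$. Their $k$-th iterates lie in the larger of their two concentric regularity balls. On that ball, $\theta\mapsto\theta-\eta_k\nabla\mathcal L_k(\theta)$ is the gradient of a strictly convex function and hence injective. The $k$-th iterates therefore agree, and backward induction proves the claim.

Split $\Theta_E$ into finitely many pieces according to the full history of gate values. On each piece, $\Psi$ agrees with a $C^1$ map whose Jacobian determinant is $J(\theta_0)=\prod_k\det(I-\eta_kH_k)>0$. Writing $\pi$ also for the density, (3) gives

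$$
\pi(\theta_0)=e^{\ell-1}U^{-|E|}\,\pi(\Psi(\theta_0))\,J(\theta_0).
$$

The images of the pieces are disjoint, so a change of variables yields

$$
\pi\big(\Theta_E\cap\Psi^{-1}(\mathcal A)\big)\le e^{\Lambda-1}U^{-|E|}\pi(\mathcal A).
$$

Sum over $E$, using $\sum_EU^{-|E|}\le(1+1/U)^U\le e$. $\square$

### A.2 Proof of Lemma 2

We may assume $\varepsilon<1$. Set

$$
n_0=\big\lceil\sqrt{n\Lambda'}/\Gamma\big\rceil,\qquad s=\Gamma\sqrt{n_0/n}.
$$

Since $\varepsilon<1$, we have $\sqrt{n\Lambda'}/\Gamma\ge1$. It follows that

$$
n_0s^2\ge\Lambda',\qquad 181s\le\varepsilon,\qquad n_0\le n/2,\qquad s\ge\Gamma/\sqrt n\ge1/n. \tag{6}
$$

The set $\mathcal X_0=\{x:\|\phi(x)\|^2\le\chi\lambda_0,\ \operatorname{Lip}(x)\le\zeta\}$ is nonrandom, and on $\mathcal E$ it contains every $X_i$. If $\mathbb P(X\notin\mathcal X_0)>s$, then $\mathbb P(\mathcal E)\le e^{-ns}\le e^{-\Lambda'}$ and we are done. Assume from now on that $\mathbb P(X\notin\mathcal X_0)\le s$.

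**Step 1. Deterministic identities.** Fix data in $\mathcal E$. Let $\Omega^S$ be $(K_{SS}+\lambda I)^{-1}$ padded with zeros to size $n\times n$. Put

$$
\beta^S=\Omega^Sr,\qquad e_i^S=r_i-\phi(X_i)^\top\Delta_{S\setminus\{i\}}\quad(i\in[n]).
$$

We omit the index $S$ when $S=[n]$. Since $\|\Omega^S\|\le1/\lambda_0$, every $\Delta_S$ has norm at most $b\sqrt{n/\lambda_0}$.

For $i\in S$, block inversion gives $e_i^S=\beta_i^S/\Omega^S_{ii}$ and $1/\Omega^S_{ii}\le K_{ii}+\lambda\le\chi\lambda_0$. Hence

$$
\sum_{i\in S}(e_i^S)^2\le n\chi^2b^2. \tag{7}
$$

Let $v^S$ have entries $e_i^S$ for $i\notin S$ and zero otherwise. Then $(K+\lambda I)\beta^S=r-v^S$, so

$$
\beta-\beta^S=\Omega v^S,\qquad \Delta-\Delta_S=\Phi^\top\Omega v^S. \tag{8}
$$

Because $\|\Phi^\top\Omega\|\le\lambda_0^{-1/2}$ and $\|K\Omega\|\le1$,

$$
\|\Delta-\Delta_S\|\le\|v^S\|/\sqrt{\lambda_0},\qquad\|\Phi(\Delta-\Delta_S)\|\le\|v^S\|. \tag{9}
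$$

Block inversion also shows that $0\preceq\Omega-\Omega^S\preceq\Omega$ and that $\Omega-\Omega^S$ has rank $|S^c|$. Its trace is therefore at most $|S^c|/\lambda_0$. Thus the numbers $d_i=\Omega_{ii}/\Omega^S_{ii}-1$, for $i\in S$, lie in $[0,\chi]$ and sum to at most $\chi|S^c|$. For $i\in S$ we have

$$
e_i^S-e_i=(\beta_i^S-\beta_i)/\Omega^S_{ii}+e_id_i.
$$

Cauchy–Schwarz, (7) and (8) now give

$$
\sum_{i\in S}|e_i^S-e_i|\le\chi\sqrt n\,\|v^S\|+\chi^2b\sqrt{n|S^c|}. \tag{10}
$$

**Step 2. Deleting a random block.** Keep the data fixed. Let $V$ be a uniformly random subset of $[n]$ of size $n_0$, let $S=V^c$, and let $i$ be uniform in $V$. Then $S'=S\cup\{i\}$ is a uniform subset of size $n-n_0+1\ge n/2$. Given $S'$, the index $i$ is uniform in $S'$, and $e_i^S=e_i^{S'}$. Applying (7) to $S'$ gives

$$
\mathbb E\|v^S\|^2=n_0\,\mathbb E(e_i^{S'})^2\le2n_0\chi^2b^2. \tag{11}
$$

The same argument bounds $\mathbb E\|v^{S'}\|^2$ by the same quantity. Applying (10) to $S'$ then yields

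$$
\mathbb E|e_i^S-e_i|\le5\chi^2b\sqrt{n_0/n}.
$$

By (9), the readout remainders at $X_i$ for $\Delta_S$ and $\Delta_{[n]\setminus\{i\}}$ differ by at most $\zeta(\|v^S\|+|e_i|)/\sqrt{\lambda_0}$. By (7) and (11), this has expectation at most $3\zeta\chi b\sqrt{n_0/\lambda_0}$. Therefore

$$
\mathbb E\,\frac1{n_0}\sum_{i\in V}\Big|\,|Y_i-\mu_S(X_i)|-R_i\Big|\le5\nu s.
$$

By Markov's inequality, both of the following hold with probability at least $3/4$ over $V$:

- (i) $\|v^S\|\le v_0:=4\chi b\sqrt{n_0}$.
- (ii) For all but a fraction $120s$ of the indices $i\in V$, the residual $|Y_i-\mu_S(X_i)|$ is within $\nu/3$ of $R_i$.

**Step 3. Predictions at new points.** Consider the nonrandom class of functions

$$
g_w(x)=\min\{1,|\phi(x)^\top w|/\nu\}\,\mathbf 1\{x\in\mathcal X_0\},\qquad\|w\|\le v_0/\sqrt{\lambda_0}.
$$

We use two standard facts (Mohri et al., 2018, Chapters 3 and 5). Composition with a 1-Lipschitz function does not increase Rademacher complexity. For a $[0,1]$-valued class of complexity $\mathfrak R_n$, with probability at least $1-e^{-2ns^2}$, no population mean exceeds its sample mean by more than $2\mathfrak R_n+s$.

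Here $\mathfrak R_n\le v_0\sqrt\chi/(\nu\sqrt n)\le4s$. So the event

$$
\mathcal M=\Big\{\mathbb E_Xg_w(X)\le\tfrac1n\textstyle\sum_ig_w(X_i)+9s\ \text{ for all such }w\Big\}
$$

has probability at least $1-e^{-\Lambda'}$.

Suppose $\mathcal E$, $\mathcal M$ and (i) hold, and take $w=\Delta-\Delta_S$. By (9), $w$ is in the class and the sample mean of $g_w$ is at most $v_0/(\nu\sqrt n)\le4s$. On $\mathcal X_0$, the readout remainders for $\Delta$ and $\Delta_S$ differ by at most $\zeta v_0/\sqrt{\lambda_0}\le4\nu s$. Adding the mass outside $\mathcal X_0$ gives $\mathbb E_X\min\{1,|\mu(X)-\mu_S(X)|/\nu\}\le18s$. Hence

$$
\mathbb P_X\big(|\mu(X)-\mu_S(X)|>\nu/3\big)\le54s. \tag{12}
$$

**Step 4. Comparing residual distributions.** Let $G$ be the distribution function of $|Y-\mu(X)|$ given the data, and let $\widehat G$ be the empirical distribution function of $R_1,\dots,R_n$. We claim that, outside an event of probability $5e^{-\Lambda'}$, the event $\mathcal E$ implies

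$$
G(u-2\nu/3)-176s\le\widehat G(u)\le G(u+2\nu/3)+176s\qquad\text{for all }u. \tag{13}
$$

Let $G_S$ be the distribution function of $|Y-\mu_S(X)|$, and let $\widehat G_S$ be its empirical version on $V$. Since $\theta$ is nonrandom, the observations in $V$ are independent of $\mu_S$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, jointly over the data and $V$,

$$
\mathbb P\big(\|\widehat G_S-G_S\|_\infty>s\big)\le2e^{-2n_0s^2}\le2e^{-\Lambda'}. \tag{14}
$$

Now fix data in $\mathcal E\cap\mathcal M$ for which (13) fails at some $u$. By Chebyshev's inequality, the fraction of $i\in V$ with $R_i\le u$ is within $s$ of $\widehat G(u)$, except with probability at most $1/(4n_0s^2)\le1/4$. With probability at least $1/2$ over $V$, this holds together with (i) and (ii). For such $V$, if $\|\widehat G_S-G_S\|_\infty\le s$, then (ii) and (12) give

$$
\widehat G(u)\le\widehat G_S(u+\nu/3)+121s\le G_S(u+\nu/3)+122s\le G(u+2\nu/3)+176s.
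$$

The lower bound in (13) follows in the same way, which contradicts the choice of $u$.

Thus, given any such data set, the event in (14) has probability at least $1/2$. These data sets have total probability at most $4e^{-\Lambda'}$. Adding $\mathbb P(\mathcal M^c)$ proves the claim.

**Step 5. Coverage.** Assume $\mathcal E$ and (13), and let $x\in\mathcal X_0$. By (8), $\Delta-\Delta_{[n]\setminus\{j\}}$ is $e_j$ times column $j$ of $\Phi^\top\Omega$. Using (6) and (7),

$$
\frac1n\sum_j|\mu(x)-\mu_{-j}(x)|\le\frac{\|e\|\,\|\Omega\Phi\phi(x)\|}{n}+\frac{\zeta\|e\|_1}{n\sqrt{\lambda_0}}\le\frac{\chi^{3/2}b}{\sqrt n}+\frac{\zeta\chi b}{\sqrt{\lambda_0}}\le\nu s.
$$

So $|\mu(x)-\mu_{-j}(x)|<\nu/3$ for all but at most $3sn$ indices $j$. Write $W=|y-\mu(x)|$.

*Lower bound.* We may assume $1-\alpha-3s>0$. Let $u$ be the least value with $\widehat G(u)\ge1-\alpha-3s$. If $y\notin\widehat C^\nu_\alpha(x)$, then at least $(1-\alpha)n$ indices satisfy $|y-\mu_{-j}(x)|>R_j+\nu$. At least $(1-\alpha-3s)n$ of them satisfy $R_j<W-2\nu/3$, so $W>u+2\nu/3$. By (13), this has probability at most $\alpha+179s$. Including $X\notin\mathcal X_0$, the miscoverage is at most $\alpha+180s$.

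*Upper bound.* We may assume $\alpha>4s$. Let $u$ be the least value with $\widehat G(u)>1-\alpha+4s$. Suppose $y\in\widehat C^{-\nu}_\alpha(x)$. Use the right endpoint if $y\ge\mu(x)$ and the left endpoint otherwise. In either case, at least $\lfloor\alpha(n+1)\rfloor-3sn\ge(\alpha-4s)n$ indices satisfy $R_j>W+2\nu/3$. Hence $W<u-2\nu/3$. Applying (13) at points increasing to $u$ bounds the probability of this event by $1-\alpha+180s$. The coverage is therefore at most $1-\alpha+181s$.

Since $181s\le\varepsilon$, the intervals are $(\nu,\varepsilon)$-calibrated. $\square$

## Appendix B. The Leakage of Deep Networks: Proof of Theorem 2

Below, $C$ depends only on $L$ and $\delta$, and $\lesssim$ hides factors of the form $CA^{c(L)}$. Put $\bar f=h^L$ and $D^l=\operatorname{diag}\psi'(h^l)$. Define the backpropagation vectors

$$
p^L=1,\qquad q^l=(W^{l+1})^\top p^{l+1}/\sqrt m,\qquad p^l=D^lq^l\qquad(1\le l<L),
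$$

so that $\partial\bar f/\partial W^l=p^l(a^{l-1})^\top$. The main task is to bound

$$
g(x;\theta)=\operatorname{tr}\nabla^2\bar f(x;\theta)-\theta^\top\nabla\bar f(x;\theta).
$$

**Step 1. Derivatives.** Let $J_l=\partial h^l/\partial\theta$. For a direction $v=(V^1,\dots,V^L)$, differentiating (5) gives $J_1v=V^1x$ and

$$
J_lv=V^la^{l-1}+m^{-1/2}W^lD^{l-1}J_{l-1}v, \tag{15}
$$

$$
v^\top\nabla^2\bar f\,v=\sum_{l<L}\Big[\sum_{k\le m}q^l_k\,\psi''(h^l_k)(J_lv)_k^2+\frac2{\sqrt m}\big\langle(V^{l+1})^\top p^{l+1},D^lJ_lv\big\rangle\Big]. \tag{16}
$$

We have $\|a^l\|\le1$, $\|D^l\|\le1$ and $\|D^l\|_F\le\sqrt m$. It follows from the recursions and (16) that

$$
\|J_l\|,\ \|p^l\|,\ \|q^l\|,\ \|\nabla\bar f\|,\ \|\nabla^2\bar f\|_F\ \le\ C\Big(1+\max_{k\ge2}\|W^k\|/\sqrt m\Big)^{c(L)}. \tag{17}
$$

The second term in (16) pairs different layers and has zero trace. Also, $\theta^\top\nabla\bar f=\sum_l\langle p^l,h^l\rangle$. Therefore

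$$
g=-\bar f+\sum_{l<L}\langle q^l,z^l\rangle,\qquad z^l_k=\psi''(h_k^l)(J_lJ_l^\top)_{kk}-h^l_k\psi'(h^l_k). \tag{18}
$$

**Step 2. Initialization.** Let $\mathcal L$ be the full-batch loss. With probability at least $1-\delta/2$, the following hold at $\theta_0$:

$$
\max_{l\ge2}\|W^l\|\le C\sqrt m,\quad\ \mathcal L\le C,\quad\ \frac1n\sum_ig(X_i;\theta_0)^2\le C,\quad\ \max_{i,l}\|q^l(X_i)\|_\infty\le\frac{C\iota}{\sqrt m}. \tag{19}
$$

The first bound follows from the Gaussian estimate $\mathbb P(\|W^l\|>2\sqrt m+u)\le e^{-u^2/2}$. The second follows from $\mathbb E\bar f^2\le1$, $\mathbb EY^2\le1$ and Markov's inequality. For the third, we use the integrated Bochner identity for the standard Gaussian measure (Bakry et al., 2014):

$$
\mathbb E_\pi g^2=\mathbb E_\pi\|\nabla\bar f\|^2+\mathbb E_\pi\|\nabla^2\bar f\|_F^2.
$$

The right side is bounded by (17) and the same Gaussian estimate, so Markov's inequality applies again.

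The fourth bound is of the kind used by Liu et al. (2020), and we include a proof. Fix an input and put $\hat a=a^l/\|a^l\|$. Then

$$
\sqrt m\,q^l=\hat a\,\langle W^{l+1}\hat a,p^{l+1}\rangle+(I-\hat a\hat a^\top)(W^{l+1})^\top p^{l+1}.
$$

Condition on the other layers and on $W^{l+1}\hat a$. These determine $p^{l+1}$, and the second term is then centered Gaussian with covariance at most $\|p^{l+1}\|^2I$. By a union bound and (17), its entries are at most $C\iota$ for all training inputs and layers.

The entries of the first term are at most $C\sqrt m\|\hat a\|_\infty$. Given the earlier layers, $h^l=\kappa\xi$ with $\kappa\in(0,1]$ and $\xi\sim\mathcal N(0,I_m)$. Since $\kappa|\psi(u)|\le|\psi(\kappa u)|\le\kappa|u|$, we have $\|\hat a\|_\infty\le\|\xi\|_\infty/\|\psi(\xi)\|$. If $m\ge C\log n$, Gaussian tails and Hoeffding's inequality bound this by $C\iota/\sqrt m$ for all training inputs and layers. For smaller $m$, the same bound follows from $\|\hat a\|_\infty\le1$. This proves (19).

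**Step 3. Moving away from initialization.** Assume (19). Fix a training input and a point $\theta$ with $\rho=\|\theta-\theta_0\|\le CA\sqrt m$. The quantities in (17) are $\lesssim1$ on this ball. Write $[u]=u(\theta)-u(\theta_0)$. Then

$$
\|[h^l]\|\lesssim\rho,\qquad\|[a^l]\|\lesssim\rho/\sqrt m,\qquad\|[D^l]\|_F\lesssim\rho.
$$

The linear map $V^l\mapsto V^l[a^{l-1}]$ has Frobenius norm at most $\sqrt m\|[a^{l-1}]\|$. Induction in (15) thus gives $\|[J_l]\|_F\lesssim\rho$. The functions $\psi''$ and $u\mapsto u\psi'(u)$ are bounded and Lipschitz, so $\|z^l\|\lesssim\sqrt m$ and $\|[z^l]\|\lesssim\rho$.

Next, $[p^l]=D^l(\theta)[q^l]+[D^l]q^l(\theta_0)$. By (19), the last term has norm $\lesssim\rho\iota/\sqrt m$. Also, $\|[q^l]\|\lesssim\rho/\sqrt m+\|[p^{l+1}]\|$. Backward induction gives $\|[p^l]\|,\|[q^l]\|\lesssim\rho\iota/\sqrt m$. Substituting into (18) and into the formula for the gradient, we obtain

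$$
|[g]|\lesssim\rho\iota,\qquad\|[\nabla\bar f]\|\lesssim\rho\iota/\sqrt m. \tag{20}
$$

**Step 4. The trajectory.** Consider the ball around $\theta_0$ of radius $1+\sqrt{2t\mathcal L(\theta_0)}\le C\sqrt t$. By (17), on this ball $\sqrt{\mathcal L}$ has Lipschitz constant $\lesssim\gamma$, and

$$
\|\nabla\mathcal L\|+\|\nabla^2\mathcal L\|_F\lesssim\gamma(1+\sqrt{\mathcal L}).
$$

Suppose that $\mathcal L(\theta_j)\le\mathcal L(\theta_0)$ and $\|\theta_j-\theta_0\|^2\le2t\mathcal L(\theta_0)$ for all $j\le k$. The bound on $\eta$ ensures that each of these steps has length at most $1/2$, and that $\eta\|\nabla^2\mathcal L\|\le1/2$ within distance $1$ of $\theta_j$. Each step therefore satisfies the regularity condition and lowers $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L(\theta_j)\|^2$. By Cauchy–Schwarz,

$$
\|\theta_{k+1}-\theta_0\|^2\le t\sum_{j\le k}\eta\|\nabla\mathcal L(\theta_j)\|^2\le2t\mathcal L(\theta_0).
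$$

By induction, the run is regular, stays within $C\sqrt t$ of $\theta_0$, and has loss at most $C$.

**Step 5. Conclusion.** At each iterate, Cauchy–Schwarz, (19) and (20) give

$$
\operatorname{tr}H_k-\theta_k^\top\nabla\mathcal L(\theta_k)=\frac1n\sum_i\Big[\gamma^2\|\nabla\bar f(X_i;\theta_k)\|^2+\gamma\big(f(X_i;\theta_k)-Y_i\big)g(X_i;\theta_k)\Big]\lesssim\gamma\sqrt t\,\iota .
$$

The last sum in (4) is $\lesssim\gamma^2t$, and there are no gates. Hence $\ell\lesssim1+\gamma t^{3/2}\iota$.

For the tangent readout, $\mathcal E$ holds with $b=C$, $\lambda_0=\lambda$, $\chi\lesssim1+\gamma^2/\lambda$ and $\zeta=0$. For the network readout, apply (20) with $\rho\le C(\sqrt t+B)$ to obtain $\zeta\lesssim\gamma(\sqrt t+B)\iota/\sqrt m$. All these bounds are nonrandom, so Theorem 1 with $\delta/2$ completes the proof. $\square$

## Appendix C. Proof of Theorem 3

With probability tending to one, the training inputs are distinct. A test input differs from all of them with probability at least $1-n^{-2}$. We work on these events.

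**Part (a).** The variables $\xi_j=\theta_0^\top X_j$ are independent standard normals. Training multiplies each by $(1-\eta/n)^T\to e^{-\tau}$ and leaves the other coordinates unchanged. Since $-\log\det(I-\eta H_k)=-n\log(1-\eta/n)$, formula (3) gives the stated limit of $\ell/n$.

A lazy update changes only the coordinates that it sees. Hence $R_j=(1-\eta/n)^T|\xi_j|$, while $\mu_{-j}(x)=\theta_0^\top x$ at a new input. The law of large numbers gives the limiting coverage.

Now take any distribution with $\|X\|\le1$ and $\mathbb EY^2\le1$. The Hessian is constant and positive semidefinite, with trace at most one. So the run is regular and the loss does not increase. Moreover,

$$
-\theta^\top\nabla\mathcal L(\theta)=\frac1n\sum_i\theta^\top X_i\,(Y_i-\theta^\top X_i)\le\frac1{4n}\sum_iY_i^2,\qquad\|\nabla\mathcal L(\theta_k)\|^2\le2\mathcal L(\theta_0).
$$

By (4), $\ell\le O_P(1+t)$. Theorem 1 applies with $\lambda_0=\lambda$, $\chi=1+1/\lambda$, $\zeta=0$ and $b$ growing sufficiently slowly.

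**Part (b).** Let $y=(Y_j)_j$ and $z=(u^\top X_j)_j$. Write $z=py/\sqrt n+w$ with $w\perp y$. The loss is $\|az-y\|^2/(2n)$, and one gradient step simultaneously updates

$$
p\leftarrow p+\eta\Big(\frac a{\sqrt n}-\frac{a^2p}n\Big),\qquad a\leftarrow a+\eta\Big(\frac p{\sqrt n}-\frac{a(p^2+\|w\|^2)}n\Big),\qquad w\leftarrow\Big(1-\frac{\eta a^2}n\Big)w .
$$

Initially $(a,p)\to(1,0)$ and $\|w_0\|^2=O_P(n\sigma^2)=o_P(\sqrt n)$. While $|a|,|p|\le3$, the norm of $w$ does not increase. The updates are then Euler's scheme with step $\eta/\sqrt n$ for $\dot p=a$, $\dot a=p$, with an $o_P(1)$ perturbation of the vector field. By the discrete Grönwall inequality, the iterates stay in this region and

$$
(a_T,p_T)\to(\cosh1,\sinh1),\qquad w_T=\big(1-O_P(n^{-1/2})\big)w_0 .
$$

Since $\|u_0\|_\infty=O_P(\sigma\sqrt{\log n})$, the trained network tends to zero uniformly on the support of $X$.

Within distance one of the iterates, the Hessian has trace $O_P(1)$ and Frobenius norm $O_P(n^{-1/2})$. So the run is regular with probability tending to one, and the determinant terms in (3) total $O_P(\sqrt n)=o_P(\sigma^{-2})$. Also, $\|w_T\|^2-\|w_0\|^2=O_P(\sqrt n\sigma^2)\to0$. Thus

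$$
\sigma^2\ell\to\tfrac12\big[(\cosh1-1)^2+\sinh^21\big].
$$

From here on, $a,u,z,p,w$ denote final values. The update that omits $j$ does not change the coordinate of $u$ at $X_j$ or at a new input. At those inputs, both readouts give $\mu_{-j}(x)=(a+\kappa_j)u^\top x$, where $\kappa_j$ is the update to $a$. Since $K=a^2I+zz^\top$,

$$
\kappa_j=\frac{\sum_{i\ne j}z_i(Y_i-az_i)}{\lambda+a^2+\sum_{i\ne j}z_i^2}.
$$

If $n\sigma^2\to\infty$, then $\ell=o_P(n)$, while $\|r\|^2/n$ and $\max_iK_{ii}$ converge to constants. Theorem 1 for the tangent readout gives calibration, and hence gives it for both readouts.

If $n\sigma^2\to0$, then $\|w\|\to0$ and, uniformly in $j$,

$$
\frac{\kappa_j}{\sqrt n}\to\frac{\sinh1}{\lambda+\cosh2}.
$$

It follows that $\frac1n\sum_j(\mu_{-j}(X_j)-\omega Y_j)^2\to0$. The empirical distribution of the $R_j$ therefore concentrates at $1-\omega$. At a new input, $\max_j|\mu_{-j}(X)|=O_P(\sqrt n\sigma)\to0$. The endpoints of $\widehat C^\nu_\alpha(X)$ thus tend to $\pm(1-\omega+\nu)$. Since $|Y|=1$ and $\nu<\omega$, the coverage tends to zero. $\square$
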